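# A SHORT PROOF THAT RANDOMIZED STANDARD INFORMATION IS AS POWERFUL AS LINEAR INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weighted $L_2$-approximation of functions from a reproducing kernel Hilbert space. Wasilkowski and Woźniakowski proved that randomly sampled function values yield the same exponent of convergence as arbitrary linear functionals. We give a proof that consists of expanding one square and adding up a telescoping sum.

The algorithm performs $k$ randomized Kaczmarz steps in each of the dimensions $1,2,\dots,n$. Its squared error is at most twice an explicit average of the squared minimal worst case errors. This gives the optimal order of convergence with no logarithmic loss. We also recover the explicit bound of Wasilkowski and Woźniakowski, with its constants, and the equivalence of tractability for the two classes of information.

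## 1. INTRODUCTION

Suppose that a function from a reproducing kernel Hilbert space is to be recovered in a weighted $L_2$-norm from $n$ measurements. The measurements may be arbitrary continuous linear functionals, which form the class $\Lambda^{\rm all}$, or only function values, which form the class $\Lambda^{\rm std}$. For $\Lambda^{\rm all}$ the smallest worst case error is $\sqrt{\lambda_{n+1}}$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues recalled in Section 2. The question is how close one can come to this error with function values at random points.

Wasilkowski and Woźniakowski [10] answered it under the assumption

$$
\sqrt{\lambda_j}\le C_0\,C(j)\,j^{-p},\qquad j=1,2,\dots, \tag{1}
$$

where $p,C_0>0$ and $C$ is non-decreasing with $C(1)=1$. Their Theorem 1 provides, for all $n$ and $k$, a linear algorithm that uses $nk$ independent sample points and has randomized error at most

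$$
\frac{C_0}{n^{p_k}}\sqrt{k\,[C(n+1)]^2+1},\qquad p_k=p\left(1-\Big(\frac{2p}{2p+1}\Big)^k\right). \tag{2}
$$

Since $p_k\to p$, this and a lower bound of Novak [6] show that the optimal exponents of convergence agree:

$$
p^{\text{std-ran}}=p^{\text{all-ran}}=p^{\text{all-wor}}. \tag{3}
$$

We recall the existing proofs. The algorithm of [10] makes $k$ Monte Carlo estimates of the leading coefficients of the residual, with dimensions tuned to $n$ and $p$, and is analyzed by induction on the exponents $p_k$. With $k$ of order $\ln\ln n$ it loses a power of $\ln\ln n$. Novak and Woźniakowski [7, Chapter 22] removed this loss non-constructively for $C\equiv1$. Krieg [4] removed it constructively for all regularly decreasing bounds, and his proof is the simplest one we know. It uses the variance estimate of [10], a dyadic schedule of batch sizes and dimensions with an idle initial phase, and an induction with a suitably chosen constant. Least squares methods [1, 2] give stronger results, which need no decay assumption and which we do not recover, but they rest on spectral sparsification. See [5, Section 7] for a survey.

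Our proof uses one point at a time, and it needs no batches, no tuning of dimensions and no guessed induction hypothesis. One Kaczmarz step in dimension $m$ contracts the excess of the mean square error over $2\lambda_{m+1}$ by the factor $(m-1)/m$. If we make the *same number* $k$ of steps in *every* dimension $m=1,\dots,n$, then these factors telescope, and the squared error is at most

$$
2\sum_{m=1}^n\frac{m^k-(m-1)^k}{n^k}\,\lambda_{m+1}.
$$

Under (1), any fixed $k>2p$ therefore gives the exponent $p$ itself in place of $p_k$. This is Theorem 1, and the whole argument is in Section 3.

The single step is not new. It is the randomized Kaczmarz step of Strohmer and Vershynin [9], which Shin and Xiu [8] analyzed, with the optimal sampling density, for function approximation in a fixed space. Lemma 1 is their kind of estimate, and it is also a special case of [3, Theorem 4.1]. We prove it in full. In a fixed dimension $m$ it calls for about $m\ln m$ points, which is too many to give (2). The sampling densities and the idea of sampling the residual are already in [10]. Stochastic gradient methods in spaces of growing dimension appear in nonparametric regression; see Zhang and Simon [11]. Our contribution is the schedule and the telescoping formula, which we have not seen elsewhere.

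Section 4 is not needed for (3). There we check that the new algorithm satisfies (2) verbatim for all $k\ge3$, and up to a factor $\sqrt3$ for $k=1,2$. To get the exact constant in those two cases we average the steps, as in [10]. Section 5 treats tractability.

## 2. MULTIVARIATE APPROXIMATION

We keep the setting of [10]. Let $\rho$ be a probability density on $D\subseteq\mathbb R^d$ and let $G=L_2(D,\rho)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ without a subscript refer to $G$. Let $H$ be a separable reproducing kernel Hilbert space of real functions on $D$ whose embedding $J:H\to G$ is compact.

**2.1. Deterministic Worst Case Setting.** The operator $W=J^*J$ has an $H$-orthonormal basis of eigenfunctions $\eta_j$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. As in [10], we take all $\lambda_j$ to be positive. The functions $\bar\eta_j=\lambda_j^{-1/2}\eta_j$ are then orthonormal in $G$.

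Let $V_m=\operatorname{span}\{\bar\eta_1,\dots,\bar\eta_m\}$, with $V_0=\{0\}$, and let $P_m$ be the $G$-orthogonal projection onto $V_m$. For $m\ge0$ and $\|f\|_H\le1$ we have

$$
\|f-P_mf\|^2=\sum_{j>m}\lambda_j\langle f,\eta_j\rangle_H^2\le\lambda_{m+1}. \tag{4}
$$

It is classical that $\sqrt{\lambda_{m+1}}$ is the minimal worst case error of algorithms using $m$ functionals from $\Lambda^{\rm all}$.

**2.2. Randomized Setting.** The error of a randomized algorithm $A$ is

$$
e^{\rm ran}(A)=\sup_{\|f\|_H\le1}\big(\mathbb E\,\|f-A(f)\|^2\big)^{1/2}.
$$

We write $e^{\rm ran}(N,\Lambda)$ for the infimum of this error over measurable randomized algorithms that use at most $N$ functionals from $\Lambda$. All algorithms below have the restricted form required in [10], namely $A(f)=\sum_{i=1}^Nf(t_i)\,g_{i,\vec t}$ with independent points $t_i$ and with functions $g_{i,\vec t}$ that do not depend on $f$.

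Each exponent in (3) is the supremum of the $r\ge0$ for which the corresponding $N$th minimal error is $O(N^{-r})$. As in [10], the lower bound is taken from Novak [6]. In the form stated in [4, (2)], it reads

$$
e^{\rm ran}(N,\Lambda^{\rm std})\ge e^{\rm ran}(N,\Lambda^{\rm all})\ge\sqrt{\lambda_{2N}/2}. \tag{5}
$$

It plays no part in our upper bounds.

## 3. MAIN RESULT

Let $K_m(x,t)=\sum_{j=1}^m\bar\eta_j(x)\bar\eta_j(t)$. By orthonormality,

$$
\langle r,K_m(\cdot,t)\rangle=(P_mr)(t)\quad\text{for } r\in G,\qquad \|K_m(\cdot,t)\|^2=K_m(t,t),
$$

and $\omega_m(t)=K_m(t,t)\rho(t)/m$ is a probability density.

A *step in dimension $m$* draws a new independent point $t$ with density $\omega_m$ and corrects the current approximation $g\in V_m$ so that it agrees with $f$ at $t$:

$$
g^+=g+\big(f(t)-g(t)\big)\,\frac{K_m(\cdot,t)}{K_m(t,t)}\ \in V_m .
$$

The denominator is positive with probability one.

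**The algorithm $B_{n,k}$.** *Start from $g=0$. For $m=1,2,\dots,n$, make $k$ steps in dimension $m$. Return $g$.*

This algorithm is linear in $f$ and uses $nk$ function values at independent points.

**Lemma 1.** *If $\|f\|_H\le1$ and $g\in V_m$, then a step in dimension $m$ satisfies*

$$
\mathbb E\,\|f-g^+\|^2-2\lambda_{m+1}\le\frac{m-1}{m}\,\Big(\|f-g\|^2-2\lambda_{m+1}\Big).
$$

*Proof.* Put $r=f-g$ and expand the square:

$$
\|f-g^+\|^2=\|r\|^2+\frac{r(t)^2-2\,r(t)\,(P_mr)(t)}{K_m(t,t)} .
$$

Integration against $\omega_m$ cancels the denominator. Since $P_mr$ vanishes wherever $K_m(t,t)$ does, we get

$$
\mathbb E\,\|f-g^+\|^2\le\|r\|^2+\frac{\|r\|^2-2\|P_mr\|^2}{m}.
$$

Finally, $r-P_mr=f-P_mf$, so (4) gives $\|P_mr\|^2\ge\|r\|^2-\lambda_{m+1}$. $\square$

**Theorem 1.** *For all $n,k\ge1$,*

$$
e^{\rm ran}(B_{n,k})^2\le\frac{2}{n^k}\sum_{m=1}^n\big(m^k-(m-1)^k\big)\lambda_{m+1}
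=\frac{2k}{n^k}\int_0^ns^{k-1}\lambda_{\lceil s\rceil+1}\,ds. \tag{6}
$$

*In particular, if (1) holds and $k>2p$, then*

$$
e^{\rm ran}(B_{n,k})\le\sqrt{\frac{2k}{k-2p}}\;\frac{C_0\,C(n+1)}{n^{p}}. \tag{7}
$$

*Proof.* Let $\|f\|_H\le1$ and $E_m=\mathbb E\,\|f-B_{m,k}(f)\|^2$, where $B_{0,k}=0$. Since $V_{m-1}\subset V_m$, Lemma 1 applies, conditionally on the earlier points, to each of the $k$ steps in dimension $m$. Hence

$$
m^k\,(E_m-2\lambda_{m+1})\le(m-1)^k\,(E_{m-1}-2\lambda_{m+1}).
$$

Sum over $m=1,\dots,n$. The terms $m^kE_m$ telescope, and (6) follows. To get (7), insert $\lambda_{\lceil s\rceil+1}\le[C_0C(n+1)]^2s^{-2p}$ into the integral. $\square$

For $k=\lceil4p\rceil$ the square root in (7) is at most $2$. Given a budget of $N\ge k$ function values, we take $n=\lfloor N/k\rfloor\ge N/(2k)$ and obtain

$$
e^{\rm ran}(N,\Lambda^{\rm std})\le2\,\big(2\lceil4p\rceil\big)^p\;\frac{C_0\,C(N+1)}{N^p}. \tag{8}
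$$

For $C\equiv1$ this is [10, Proposition 2] without the double logarithm.

**Corollary 1.** *The equalities (3) hold.*

*Proof.* If $0<p<p^{\text{all-wor}}$, then (1) holds with $C\equiv1$ and some $C_0$, so $p^{\text{std-ran}}\ge p$ by (8). Conversely, (5) gives $p^{\text{std-ran}}\le p^{\text{all-ran}}\le p^{\text{all-wor}}$. $\square$

*Remark 1.* Formula (6) also contains [4, Theorem 2], with a different constant. Suppose that $\sqrt{\lambda_j}\le\varphi(j)$, where $\varphi(j)\ge2^{-p}\varphi(i)$ whenever $i\le j\le2i$. Then $\varphi(j)\le(2N/j)^p\varphi(N)$ for $j\le N$. Take $k=\lceil4p\rceil+1$ and $n=\lfloor N/k\rfloor$. For $N\ge k$ we have $n+1\le N$, and (6) gives

$$
e^{\rm ran}(B_{n,k})\le2\,(2N/n)^p\varphi(N)\le2\,(4k)^p\,\varphi(N).
$$

For $N<k$ the zero algorithm satisfies the last bound. The constant in [4] is $2^{p\lceil2p+3\rceil+1}$.

## 4. THE EXPLICIT BOUND FOR ALL $n$ AND $k$

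The bound (2) is asserted for every pair $n,k$, including $k\le2p$. We now recover it with its constants.

**Theorem 2.** *Let (1) hold. For all $n,k\ge1$ there is an explicit linear algorithm that uses $nk$ independent sample points and whose randomized error is at most (2). For $k\ge3$ one may take $B_{n,k}$, and*

$$
e^{\rm ran}(B_{n,k})\le\sqrt k\;C_0\,C(n+1)\,n^{-p_k}.
$$

*Proof.* Write

$$
L=C_0C(n+1),\qquad\theta=\frac{2p}{2p+1},\qquad u=1-\theta^k,\qquad b=2p_k=2pu=\theta+\theta^2+\dots+\theta^k<k.
$$

Bernoulli's inequality gives $(1+s)^{1/u}\ge s/u$. Hence $\lambda_{\lceil s\rceil+1}\le L^2(1+s)^{-2p}\le L^2u^bs^{-b}$ for $0<s\le n$, and (6) yields

$$
e^{\rm ran}(B_{n,k})^2\le\frac{2u^b}{k-b}\cdot\frac{kL^2}{n^{2p_k}}. \tag{9}
$$

Let $k\ge3$. If $b\le1$, then $k-b\ge2\ge2u^b$. If $b>1$, then

$$
k-b=\sum_{i=1}^k(1-\theta^i)\ge(1-\theta)+(1-\theta^{k-1})+(1-\theta^k)\ge2u\ge2u^b,
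$$

where we used $(1-\theta)(1-\theta^{k-1})\ge0$. So the first factor in (9) is at most one, as claimed.

For $k=2$ the same two cases bound this factor by $2$. For $k=1$ it equals $2u^{-u}<3$. Thus only a constant is at stake, and we remove it by averaging as in [10].

Let $\|f\|_H\le1$ and $g\in V_m$. The increment $\Delta=g^+-g$ has mean $P_m(f-g)/m$ and satisfies $\mathbb E\|\Delta\|^2\le\|f-g\|^2/m$. If $\Delta_1,\dots,\Delta_n$ are independent copies of $\Delta$, then $g'=g+\frac mn\sum_\ell\Delta_\ell$ has mean $P_mf$. Adding the squared bias and the variance, we get

$$
\mathbb E\,\|f-g'\|^2\le\lambda_{m+1}+\frac mn\,\|f-g\|^2.
$$

Start from $g=0$, whose squared error is at most $\lambda_1\le C_0^2$, and make the $i$th averaged step with $m=\lfloor n^{1-\theta^i}\rfloor$. Then $\lambda_{m+1}\le L^2n^{-2p_i}$ and $m/n\le n^{-\theta^i}$. The mean square error is therefore at most $(L^2+C_0^2)\,n^{-2p_1}$ after one averaged step, and at most $(2L^2+C_0^2)\,n^{-2p_2}$ after two. This is (2) for $k=1,2$. $\square$

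*Remark 2.* The averaging argument is that of [10], written without coordinates. Continued for $k$ steps, it produces their algorithm $A_{n,k}$ and the bound (2) for it. We need it only for the constant when $k\le2$.

## 5. TRACTABILITY

Now let $H$ and $\rho$, and hence the eigenvalues, depend on $d$. For $\varepsilon\in(0,1)$, let $n^{\rm wor}(\varepsilon,d)$ be the least number of functionals from $\Lambda^{\rm all}$ for which the minimal worst case error is at most $\varepsilon\sqrt{\lambda_1}$. Define $n^{\rm ran}(\varepsilon,d)$ in the same way for $\Lambda^{\rm std}$ and the randomized error. Tractability means a bound of the form $c\,d^q\varepsilon^{-\tau}$ on such a number, and strong tractability means such a bound with $q=0$.

The next statement is [10, Theorem 4] without the double logarithm. Bounds of this order also follow from [1, 2, 4].

**Corollary 2.** *Let $c,\tau>0$ and $q\ge0$. If $n^{\rm wor}(\varepsilon,d)\le c\,d^q\varepsilon^{-\tau}$ for all $\varepsilon$ and $d$, then*

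$$
n^{\rm ran}(\varepsilon,d)\le\lceil4/\tau\rceil\,\big\lceil2^\tau c\,d^q\varepsilon^{-\tau}\big\rceil .
$$

*Conversely, $n^{\rm wor}(\varepsilon,d)\le2\,n^{\rm ran}(\varepsilon/\sqrt2,d)$. Hence (strong) tractability holds in one setting if and only if it holds in the other, with the same exponents.*

*Proof.* Put $M=c\,d^q$. Then $\lambda_{m+1}\le\lambda_1(M/m)^{2/\tau}$ for all $m\ge1$. This is trivial for $m\le M$, and for $m>M$ it is the hypothesis with $\varepsilon=(M/m)^{1/\tau}$. With $k=\lceil4/\tau\rceil$, formula (6) gives

$$
e^{\rm ran}(B_{n,k})\le2\sqrt{\lambda_1}\,(M/n)^{1/\tau}.
$$

Now take $n=\lceil M(2/\varepsilon)^\tau\rceil$. The converse follows from (5). $\square$
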